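# Positive Stability of Directed Signed Matrix-Weighted Grounded Laplacians without Degree Conditions: The Anisotropy Threshold Has Order $N^{-5/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

With scalar weights, a grounded Laplacian is positive stable as soon as every vertex is reachable from a grounded one. For directed signed matrix-weighted networks, the criteria of Niu, Mao, Liao, Wu and Huang also require a matrix degree inequality at every vertex. This paper determines, up to a constant factor, how anisotropic the weights may be before reachability stops being sufficient. First, we extend their scaled certificate so that a nearly isotropic circulation of any magnitude can be removed from the network before the degree inequality is tested. Their eigenvalue bound is the case in which nothing is removed. Second, we deduce that on $N$ vertices reachability alone gives positive stability if every nonzero edge and grounding matrix has condition number $\kappa$ with $(\kappa-1)/(\kappa+1)\le\frac18N^{-5/4}$. This holds for all signs, magnitudes, positive gains and state dimensions. Third, we show that this statement fails with $5$ in place of $\frac18$, for every $N\ge25$ and every dimension $d\ge2$. As an application, under the same anisotropy bound and on a fixed topology, their non-trivial consensus design succeeds for every positive gain exactly when a reachability condition holds.

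**Highlights**

- A relaxed certificate contains the scaled residual criterion and its eigenvalue bound.
- Small anisotropy replaces in-degree dominance and the gain thresholds.
- In dimension at least two, the anisotropy tolerated under reachability alone has order $N^{-5/4}$.
- Some certified networks have no block-diagonal quadratic Lyapunov function.

## 1. Introduction

When some agents of a network receive an external reference, the tracking error obeys $\dot e=-L_Be$. Here $L_B=L+G$ is the grounded Laplacian, and tracking succeeds exactly when $L_B$ is positive stable. For scalar weights, including the antagonistic weights of Altafini's model [2], diagonal dominance settles the matter. It suffices that the reference reaches every agent, however unbalanced the graph and however small the gains.

Matrix weights let an edge act with different strengths in different directions [3]. On undirected graphs the Laplacian remains positive semi-definite. On directed graphs it does not, and Tuna [4] gave an unstable network with three agents. Some hypothesis beyond connectivity is therefore needed.

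The closest earlier work is that of Niu, Mao, Liao, Wu and Huang [1]. Their first criterion assumes in-degree dominance outside a root set and large gains on that set. It also underlies the stochastic extension in [5]. Their second, more general criterion asks for vertex scalings that make certain local residual matrices positive semi-definite. Kastendiek, Niehues and Hellmann [6] treat ungrounded matrix-weighted Laplacians by comparing the degree imbalance with the algebraic connectivity and the weakest edge, so their condition depends on the magnitudes of the weights. The phase method of [7] covers unbalanced digraphs when the matrix factors belong to the agents and the Laplacian is scalar.

The criteria of [1] can fail for weights arbitrarily close to multiples of the identity, even on four vertices (Section 6). For scalar M-matrices, by contrast, small relative changes of the weights have small relative effects, whatever the magnitudes [8]. We ask how much of this robustness survives when the relative changes are non-commuting symmetric matrices.

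Call $(\kappa-1)/(\kappa+1)$ the anisotropy of a weight with condition number $\kappa$. Our contributions are the following.

1. Theorem 1 relaxes the scaled certificate of [1]. It tolerates a violation of the residual inequality that comes from a circulation of small total anisotropy, and it bounds both the eigenvalues and the resolvent. The rest of the network may have singular weights.
2. For strongly connected graphs whose grounding blocks are zero or definite, Theorem 2 gives an explicit bound on the anisotropies under which positive stability is equivalent to a graph condition. For arbitrary graphs, it follows that reachability suffices when all edge and grounding matrices have anisotropy at most $\frac18N^{-5/4}$.
3. Theorem 3 constructs unstable networks showing that the exponent $5/4$ is optimal in every dimension $d\ge2$.
4. For fixed topologies with anisotropy at most $\frac18N^{-5/4}$, Theorem 4 removes the degree condition and the gain threshold from the non-trivial consensus design of [1].

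Sections 2 and 3 set up the problem. Section 4 states the stability results, Section 5 the application and Section 6 an example. Section 7 concludes, and the proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

We write $\mathrm i$ for the imaginary unit, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1$ for the trace norm. Put $t_+=\max\{t,0\}$ and $\operatorname{sym}(M)=(M+M^\top)/2$. A matrix is *positive stable* if all its eigenvalues have positive real part. Given $p_1,\dots,p_N>0$, let $P=\operatorname{blkdiag}(p_iI_d)$ and $\|x\|_P^2=x^*Px$.

### 2.2. Graph Theory

Let $\mathcal G$ be a loopless digraph on $\mathcal V=\{1,\dots,N\}$. An edge from $j$ to $i$ carries a weight $A_{ij}=s_{ij}|A_{ij}|$, where $s_{ij}=\pm1$ and $|A_{ij}|\succeq0$ is a nonzero real symmetric $d\times d$ matrix. All sums of edge quantities run over the edges.

The graph is *structurally balanced* if there are $\tau_i\in\{\pm1\}$ with $s_{ij}=\tau_i\tau_j$ on every edge. A *source component* is a strongly connected component that no edge enters from outside. Every vertex counts as reachable from itself. We denote by $\ell\le N$ the length of a longest simple directed cycle, with $\ell=0$ if there is none.

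A *circulation* assigns numbers $q_{ij}\ge0$ to the edges so that $\sum_jq_{ij}=\sum_jq_{ji}$ for every $i$. Equivalently,
$$\sum_{i,j}q_{ij}(\Phi_j-\Phi_i)=0\qquad\text{for all }\Phi\in\mathbb R^N.\tag{1}$$

### 2.3. Matrix-Weighted Networks

**Definition 1 (Anisotropy).** For a nonzero $W\succeq0$ with extreme eigenvalues $\lambda_{\max}$ and $\lambda_{\min}$, put
$$w(W)=\frac{\lambda_{\max}+\lambda_{\min}}2,\qquad \epsilon(W)=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}.$$
We call $\epsilon(W)$ the *anisotropy* of $W$, and set $\epsilon(0)=0$.

Thus $W=w(W)(I+E)$ with $E$ symmetric and $\|E\|=\epsilon(W)$. We abbreviate $w_{ij}=w(|A_{ij}|)$ and $\epsilon_{ij}=\epsilon(|A_{ij}|)$.

By Weyl's inequalities, $\epsilon(W+W')\le\max\{\epsilon(W),\epsilon(W')\}$. For $W\succ0$ we also use Kantorovich's inequality
$$\|v\|\,\|Wv\|\le(1-\epsilon(W)^2)^{-1/2}\,v^*Wv.\tag{2}$$
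It follows by expanding $\|Wv/w-v\|^2\le\epsilon^2\|v\|^2$ and applying the AM–GM inequality.

## 3. Problem Statement

As in [1], the agents evolve by
$$\dot x_i=\sum_j|A_{ij}|(s_{ij}x_j-x_i)+\delta_i|B_i|\big(\operatorname{sgn}(B_i)x_0-x_i\big),\tag{3}$$
where $x_0$ is the external signal, $\delta_i\ge0$, and $B_i$ is symmetric and semi-definite. Let $G_i=\delta_i|B_i|$, and call $i$ *grounded* if $G_i\ne0$. For $x\in\mathbb C^{Nd}$ we always write $y_{ij}=s_{ij}x_j-x_i$. The grounded Laplacian $L_B=L+G$ then acts by
$$(L_Bx)_i=G_ix_i-\sum_j|A_{ij}|\,y_{ij}.$$

Theorem 2 of [1] assumes that, for some positive $p$,
$$R_i(p)=p_iG_i+\tfrac12\sum_j\big(p_i|A_{ij}|-p_j|A_{ji}|\big)\succeq0\qquad\text{for all }i.\tag{4}$$
Together with a joint-kernel condition, this gives $\operatorname{sym}(PL_B)\succ0$. Every eigenvalue then has real part at least
$$\gamma_p=\lambda_{\min}\big(P^{-1/2}\operatorname{sym}(PL_B)P^{-1/2}\big).$$
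Theorem 1 of [1] is an instance with all $p_i=1$.

We have two aims. The first is to weaken (4). The second is to find out when it can be dropped altogether, as measured by the following quantity.

**Definition 2 (Anisotropy Threshold).** Consider the networks with $N$ vertices and state dimension $d$ in which every vertex is reachable from a grounded vertex. Let $\epsilon^\star(N,d)$ be the supremum of those $\epsilon\in[0,1)$ for which $L_B$ is positive stable whenever all $|A_{ij}|$ and $G_i$ have anisotropy at most $\epsilon$.

## 4. Positive Stability of the Grounded Matrix-Weighted Laplacian

### 4.1. First Result: A Relaxed Scaled Certificate

**Definition 3 (Splitting).** A *splitting* consists of numbers $p_i>0$, a circulation $q$, and a real symmetric matrix $E_{ij}$ for each edge. Its *remainders* and its *total anisotropy* are
$$C_{ij}=p_i|A_{ij}|-q_{ij}(I+E_{ij}),\qquad S=\sum_i\max_j\|E_{ij}\|,$$
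where an empty maximum is zero.

With a splitting we associate the operator and quadratic forms
$$(Kx)_i=p_iG_ix_i-\sum_jC_{ij}y_{ij},\qquad D(x)=\frac12\sum_{i,j}q_{ij}\|y_{ij}\|^2,\qquad Q(x)=D(x)+\operatorname{Re}x^*Kx,$$
and the margin $\gamma=\min_{x\ne0}Q(x)/\|x\|_P^2$.

**Theorem 1 (Relaxed certificate).** *Consider a splitting with $\gamma>0$. Let $\mu\ge1$ and $\Lambda\ge0$ satisfy*
$$D(x)\le\mu Q(x),\qquad\sum_i\|x_i\|\,\|(Kx)_i\|\le\Lambda Q(x)\qquad\text{for all }x\in\mathbb C^{Nd}.\tag{5}$$
*Suppose that*
$$\vartheta:=\Lambda S+\mu\Big(5S+\frac4\pi\sqrt\ell\,S^2\Big)<1.\tag{6}$$
*Then, for all $\lambda\in\mathbb C$ and $x\in\mathbb C^{Nd}$,*
$$\|(L_B-\lambda I)x\|_P\ge\big[(1-\vartheta)\gamma-(\operatorname{Re}\lambda)_+\big]\,\|x\|_P.\tag{7}$$
*In particular, $L_B$ is positive stable and all its eigenvalues have real part at least $(1-\vartheta)\gamma$.*

Constants as in (5) always exist when $\gamma>0$. The choice of $\mu$ is a generalized eigenvalue problem, and $\Lambda=\|P^{-1/2}KP^{-1/2}\|/\gamma$ is admissible by the Cauchy–Schwarz inequality.

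**Comparison with condition (4).** The Dirichlet decomposition of [1], applied to $K$, gives
$$\operatorname{Re}x^*Kx=\frac12\sum_{i,j}y_{ij}^*C_{ij}y_{ij}+\sum_ix_i^*\widetilde R_ix_i,\qquad \widetilde R_i=R_i(p)-\frac12\sum_j(q_{ij}E_{ij}-q_{ji}E_{ji}).$$
Suppose that all $C_{ij}\succeq0$ and all $\widetilde R_i\succeq0$. Then $\mu=1$ is admissible, and $\gamma>0$ exactly when the equations $q_{ij}y_{ij}=0$, $C_{ij}y_{ij}=0$, $\widetilde R_ix_i=0$ force $x=0$. So, subject to (6), only the corrected residuals need to be semi-definite. The correction may be arbitrarily large compared with $\gamma$, because $S$ measures it relative to each edge.

For $q=0$ and $E=0$ we have $\vartheta=0$ and $\gamma=\gamma_p$. This recovers both stability criteria of [1] and the eigenvalue bound. Contraction in the $P$-norm, also proved in [1], does not extend to $S>0$ in general (Proposition 1). The resolvent bound (7) takes its place.

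The proof of Theorem 1 uses three lemmas, each valid for any circulation $q$. The first is a discrete form of Kato's inequality.

**Lemma 1.** *Let $X_1,\dots,X_N$ lie in a real normed space. For every $k$,*
$$\sum_jq_{kj}\|X_j-X_k\|\le\sum_{i\ne k}\Big\|\sum_jq_{ij}(X_j-X_i)\Big\|.$$

The second is a signed version of the classical sector bound in terms of the longest cycle; compare Kellogg and Stephens [9].

**Lemma 2.** *For all $x\in\mathbb C^{Nd}$,*
$$\operatorname{Re}\sum_{i,j}q_{ij}x_i^*y_{ij}=-D(x),\qquad\Big|\operatorname{Im}\sum_{i,j}q_{ij}x_i^*y_{ij}\Big|\le\frac{2\ell}\pi D(x).$$

The third localizes the first to a narrow range of phases. It is the reason that $\sqrt\ell$ appears in (6) in place of $\ell$.

**Lemma 3.** *Let $\zeta_i=|\zeta_i|e^{\mathrm it_i}\in\mathbb C$, with $t_k=0$. Suppose that*
$$\sum_jq_{ij}(\zeta_j-\zeta_i)=\mathrm i\,m_i\zeta_i+e_i,\qquad m_i\ge0,\quad i\in\mathcal V.$$
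*Then, for every $\rho\ge3/2$,*
$$\sum_jq_{kj}|\operatorname{Im}\zeta_j|\le\rho\sum_{i,j}q_{ij}|\zeta_j|\big(1-\cos(t_j-t_i)\big)+\frac1{\pi\rho}\sum_im_i|\zeta_i|+2\sum_i|e_i|.$$

*Proofs of Lemmas 1–3:* See Appendix A. ∎

*Proof of Theorem 1:* See Appendix B. ∎

### 4.2. Second Result: An Explicit Criterion without Degree Conditions

A canonical splitting turns Theorem 1 into a test that needs no search over scalings.

**Assumption 1.** The graph is strongly connected, and each $G_i$ is zero or positive definite. There are a partition $\mathcal V=\mathcal V_1\cup\mathcal V_2$, in which either part may be empty, and a number $\beta\ge0$ such that:

1. $\sum_jw_{ij}\epsilon_{ij}^2\le2\beta^2\lambda_{\min}(G_i)$ for every $i\in\mathcal V_1$.
2. With $S=\sum_{i\in\mathcal V_2}\max_j\epsilon_{ij}$ and $\chi=\max_i(1-\epsilon(G_i)^2)^{-1/2}$,
$$\Theta:=\beta+(6+\chi)S+\frac4\pi\sqrt\ell\,S^2<1.$$

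By strong connectivity and the Perron–Frobenius theorem, there is a positive $p$, unique up to scale, for which $q_{ij}=p_iw_{ij}$ is a circulation. With this $q$, put
$$\Gamma(x)=\sum_ip_ix_i^*G_ix_i,\qquad\gamma_0=\min_{x\ne0}\frac{D(x)+\Gamma(x)}{\|x\|_P^2}.$$
This is the margin $\gamma_p$ of the network in which each $|A_{ij}|$ is replaced by $w_{ij}I$.

**Theorem 2.** *Under Assumption 1, $L_B$ is positive stable if and only if some vertex is grounded or the graph is structurally unbalanced. In that case $\gamma_0>0$, and every eigenvalue has real part at least $(1-\Theta)\gamma_0$.*

*Proof:* See Appendix C. ∎

**Remark 1.** With $\mathcal V_1=\emptyset$ and $\beta=0$, Assumption 1 is unchanged when each edge weight and each gain is multiplied by its own positive number. Vertices in $\mathcal V_1$ may receive arbitrary weights, singular ones included. Their gain thresholds do not involve outgoing edges, and they vanish when the incoming weights are isotropic.

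For a general graph, $L_B$ is block triangular along the strongly connected components. The diagonal block of a component $\mathcal C$ is the grounded Laplacian of $\mathcal C$ with grounding blocks
$$\widetilde G_i=G_i+\sum_{j\notin\mathcal C}|A_{ij}|.\tag{8}$$
Theorems 1 and 2 can therefore be applied one component at a time.

**Corollary 1.** *Let $\mathcal G$ be arbitrary, and let all $|A_{ij}|$ and $G_i$ have anisotropy at most $\frac18N^{-5/4}$. Then $L_B$ is positive stable if and only if every source component contains a grounded vertex or is structurally unbalanced. In particular, it is positive stable if every vertex is reachable from a grounded vertex.*

*Proof:* See Appendix C. ∎

### 4.3. Third Result: Optimality of the Exponents

**Theorem 3.** *For all integers $d\ge2$, $\ell\ge5$ and $k\ge2$, there is a network with $N=\ell+k+2$ vertices, definite edge weights and longest cycle length $\ell$ such that:*

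1. *Every vertex is reachable from one root vertex.*
2. *All weights are multiples of $I$, except those entering $k$ of the vertices, whose anisotropy is at most*
$$\frac{\pi}{\sqrt2\,k\cos(\pi/(2k))}\;\ell^{-1/4}.\tag{9}$$
3. *If only the root is grounded, with any grounding block, then $L_B$ has an eigenvalue with negative real part.*

**Corollary 2.** *For all $d\ge2$ and $N\ge25$,*
$$\tfrac18N^{-5/4}\le\epsilon^\star(N,d)\le5N^{-5/4}.$$

*Proofs:* See Appendix D. ∎

**Remark 2.** The term $\sqrt\ell\,S^2$ in Theorems 1 and 2 also has the right order. For $\mathcal V_1=\emptyset$, bounded $\chi$ and large $\ell$, Theorem 2 admits $S=c\,\ell^{-1/4}$ with any fixed $c<\sqrt\pi/2$. Theorem 3 with large $k$ gives instability for any $c>\pi/\sqrt2$. The two constants differ by the factor $\sqrt{2\pi}$.

## 5. Application: Non-Trivial Consensus with Arbitrary Positive Gain

System (3) achieves *non-trivial consensus* at $\boldsymbol\theta\ne0$ if $x_i(t)\to\boldsymbol\theta$ for every $i$ and every initial state. Let $\mathcal U$ be the set of vertices that receive a negative edge. The design of [1] is
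$$B_i=\sum_{j:\,s_{ij}=-1}|A_{ij}|,\qquad\delta_i=\delta,\qquad x_0=(1+2/\delta)\,\boldsymbol\theta.\tag{10}$$
It is justified there under in-degree dominance and a lower bound on $\delta$. For small anisotropy, neither is needed.

**Theorem 4.** *Let the topology be fixed, and let every edge weight have anisotropy at most $\frac18N^{-5/4}$. For any $\delta>0$ and $\boldsymbol\theta\ne0$, design (10) achieves non-trivial consensus if and only if every vertex is reachable from $\mathcal U$.*

*Proof:* See Appendix E. ∎

## 6. Illustrative Example

Let $d=2$ and $0<\epsilon\le1/25$, and put
$$W=\begin{bmatrix}1+\epsilon&0\\0&1-\epsilon\end{bmatrix},\qquad W'=\begin{bmatrix}1&\epsilon\\\epsilon&1\end{bmatrix}.$$
Consider four vertices with
$$A_{12}=A_{34}=W,\qquad A_{23}=W',\qquad A_{21}=A_{32}=A_{43}=I,\qquad G_1=\delta I,$$
and no other edges or grounding.

**Proposition 1.** *This $L_B$ is positive stable for every $\delta>0$. For all sufficiently small $\delta>0$, no symmetric $\mathbf P=\operatorname{blkdiag}(P_1,\dots,P_4)\succ0$ satisfies $\operatorname{sym}(\mathbf PL_B)\succeq0$.*

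*Proof:* See Appendix F. ∎

For small gains, condition (4) therefore fails for every $p$, and replacing the scalars $p_i$ by matrices would not help. Theorem 1 covers strictly more networks than the criteria of [1], even at arbitrarily small anisotropy.

## 7. Conclusion

The degree inequality of [1] can be relaxed by removing a nearly isotropic circulation, and it can be dropped when all weights are nearly isotropic. In dimension at least two, the largest anisotropy at which reachability alone guarantees positive stability has order $N^{-5/4}$. The optimal constant is not determined here. All results concern fixed topologies, and no claim is made for switching ones.

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** Put $\Phi_i=\|X_i-X_k\|$. For $i\ne k$, choose a linear functional $\varphi_i$ of norm at most one with $\varphi_i(X_i-X_k)=\Phi_i$. Then $\Phi_j-\Phi_i\ge\varphi_i(X_j-X_i)$. Since $\Phi_k=0$, identity (1) gives
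$$0\ge\sum_jq_{kj}\Phi_j+\sum_{i\ne k}\varphi_i\Big(\sum_jq_{ij}(X_j-X_i)\Big),$$
and the claim follows. ∎

**Lemma 2.** We have $\|x_j\|^2-\|x_i\|^2=2\operatorname{Re}x_i^*y_{ij}+\|y_{ij}\|^2$. Together with (1), this gives the first statement.

A circulation is a nonnegative combination of simple directed cycles. For the second statement it therefore suffices to treat one cycle $i_1,\dots,i_n$ with $n\le\ell$ and unit weights.

On this cycle define $(Ux)_{i_t}=s_{i_ti_{t+1}}x_{i_{t+1}}$, with indices modulo $n$. Then $U$ is unitary, $U^{2n}=I$, and the sum in question is $x^*(U-I)x$. Every eigenvalue $e^{\mathrm i\phi}$ of $U$ has $\phi\in(\pi/n)\mathbb Z$, so
$$|\sin\phi|\le\cot\frac{\pi}{2n}\,(1-\cos\phi)\le\frac{2\ell}\pi(1-\cos\phi).$$
Expanding $x$ in an orthonormal eigenbasis of $U$ finishes the proof. ∎

**Lemma 3.** Let $c=1/(\pi\rho)$, and let $f$ be the $2\pi$-periodic function with
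$$f(t)=\int_0^t(2-\rho u)_+\,du-ct,\qquad0\le t\le2\pi.$$
On this interval $f$ is concave and vanishes at both ends. Hence $f$ is continuous and nonnegative. It is $C^1$ outside $2\pi\mathbb Z$, with $f'(0+)=2-c$ and $f'(0-)=-c$. On $2\pi\mathbb Z$ we define $f'=1-c$.

We claim that, everywhere,
$$f'\ge-c,\qquad f^2+f'^2\le4.\tag{A.1}$$
This is clear on $2\pi\mathbb Z$. For $0<t<2\pi$, put $v=(2-\rho t)_+\in[0,2]$. Then $f'=v-c$ and $f\le(4-v^2)/(2\rho)$. Hence $f^2\le(4-v^2)/2$ and $f'^2\le\max\{v^2,1\}$, which proves (A.1).

The distribution $\nu=f''+f$ is a measure with $\nu\ge-\rho\,du$, because its atoms are positive. For $a<t\le a+\pi$, variation of constants gives
$$f(t)=f(a)\cos(t-a)+f'(a+)\sin(t-a)+\int_{(a,t)}\sin(t-u)\,d\nu(u).$$
The integral is at least $-\rho(1-\cos(t-a))$. The mirrored formula, with $f'(a-)$, holds for $a-\pi\le t<a$. By periodicity, for all real $a$ and $t$,
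$$f(t)\ge f(a)\cos(t-a)+f'(a)\sin(t-a)-\rho\big(1-\cos(t-a)\big).\tag{A.2}$$
When $a=0$, the term $|\sin t|$ may be added on the right, since $f'(0\pm)=f'(0)\pm1$.

Put $\Phi_i=|\zeta_i|f(t_i)$ and $g_i=(f(t_i)+\mathrm if'(t_i))e^{\mathrm it_i}$. Then
$$|g_i|\le2,\qquad\operatorname{Re}(\bar g_i\zeta_i)=\Phi_i,\qquad\operatorname{Re}(\bar g_i\,\mathrm i\zeta_i)=|\zeta_i|f'(t_i)\ge-c|\zeta_i|.$$
Take $a=t_i$ and $t=t_j$ in (A.2), and multiply by $|\zeta_j|$. This yields
$$\Phi_j-\Phi_i\ge\operatorname{Re}\big(\bar g_i(\zeta_j-\zeta_i)\big)-\rho|\zeta_j|\big(1-\cos(t_j-t_i)\big)+\mathbf 1_{\{i=k\}}|\operatorname{Im}\zeta_j|.$$
Multiply by $q_{ij}$ and sum. The left side vanishes by (1). The first term on the right sums to
$$\sum_i\operatorname{Re}\big(\bar g_i(\mathrm im_i\zeta_i+e_i)\big)\ge-c\sum_im_i|\zeta_i|-2\sum_i|e_i|.$$
Rearranging gives the claim. ∎

## Appendix B. Proof of Theorem 1

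Condition (6) implies $S<1/5$. Fix $x\ne0$ and $\lambda$. Since $L_B$ is real, after complex conjugation we may assume $\lambda=\sigma-\mathrm i\omega$ with $\omega\ge0$. Put
$$b=(L_B-\lambda I)x,\qquad M=\|x\|_P^2,\qquad F=\|x\|_P\|b\|_P,$$
and write $D=D(x)$ and $Q=Q(x)$.

By Definition 3, $p_i(L_Bx)_i=(Kx)_i-\sum_jq_{ij}(I+E_{ij})y_{ij}$. Hence
$$\sum_jq_{ij}y_{ij}=\mathrm i\omega p_ix_i+r_i,\qquad r_i:=(Kx)_i-\sum_jq_{ij}E_{ij}y_{ij}-\sigma p_ix_i-p_ib_i.\tag{B.1}$$
Define
$$h_i=\|x_i\|\|r_i\|+\frac12\sum_jq_{ij}\|y_{ij}\|^2,\qquad H=\sum_ih_i=D+\sum_i\|x_i\|\|r_i\|.$$

**Step 1: The matrices $x_ix_i^*$.** Let $X_i=x_ix_i^*$. Since $s_{ij}^2=1$,
$$X_j-X_i=x_iy_{ij}^*+y_{ij}x_i^*+y_{ij}y_{ij}^*.$$
When (B.1) is inserted, the terms containing $\omega$ cancel:
$$\sum_jq_{ij}(X_j-X_i)=x_ir_i^*+r_ix_i^*+\sum_jq_{ij}y_{ij}y_{ij}^*.$$
The right side has trace norm at most $2h_i$. Lemma 1, applied to Hermitian matrices with the trace norm, gives for every $k$
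$$U_k:=\frac12\sum_jq_{kj}\|x_ky_{kj}^*+y_{kj}x_k^*\|_1\le\sum_{i\ne k}h_i+\frac12\sum_jq_{kj}\|y_{kj}\|^2\le H.\tag{B.2}$$

**Step 2: The energy balance.** Multiply (B.1) by $x_i^*$ and sum over $i$. By Lemma 2, the real part reads
$$Q=\sigma M+\operatorname{Re}\sum_ip_ix_i^*b_i+\operatorname{Re}\sum_{i,j}q_{ij}x_i^*E_{ij}y_{ij}.$$
For Hermitian $E$ and any vectors $v,y$,
$$\operatorname{Re}v^*Ey=\tfrac12\operatorname{tr}\big(E(vy^*+yv^*)\big)\le\tfrac12\|E\|\,\|vy^*+yv^*\|_1.$$
Therefore (B.2) yields
$$Q\le\sigma M+F+SH.\tag{B.3}$$
The imaginary part, again with Lemma 2, yields
$$\omega M\le\frac{2\ell}\pi D+(H-D).\tag{B.4}$$

**Step 3: Changes of phase.** We claim that, for every $k$,
$$V_k:=\sum_jq_{kj}|\operatorname{Im}x_k^*y_{kj}|\le\frac94H+\Big(\frac{15}4+\frac4\pi\sqrt\ell\Big)D.\tag{B.5}$$
This is trivial if $x_k=0$. Otherwise put
$$u=x_k/\|x_k\|,\qquad\xi_i=u^*x_i,\qquad\eta_{ij}=u^*y_{ij},\qquad\zeta_i=\xi_i^2.$$
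Write $\xi_i=|\xi_i|e^{\mathrm it_i/2}$, with $t_k=0$ and with $t_i$ arbitrary if $\xi_i=0$.

We have $\zeta_j-\zeta_i=2\xi_i\eta_{ij}+\eta_{ij}^2$. By (B.1), the hypothesis of Lemma 3 holds with
$$m_i=2\omega p_i,\qquad e_i=2\xi_iu^*r_i+\sum_jq_{ij}\eta_{ij}^2,\qquad|e_i|\le2h_i.$$
Moreover,
$$|\zeta_j|\big(1-\cos(t_j-t_i)\big)=2|\xi_j|^2\sin^2\frac{t_j-t_i}2=2\big(\operatorname{Im}(e^{-\mathrm it_i/2}\eta_{ij})\big)^2\le2\|y_{ij}\|^2.$$
Lemma 3 thus gives
$$\sum_jq_{kj}|\operatorname{Im}\zeta_j|\le4\rho D+\frac{2\omega M}{\pi\rho}+4H.$$
Since $2\operatorname{Im}x_k^*y_{kj}=\operatorname{Im}\zeta_j-\operatorname{Im}(\eta_{kj}^2)$, this and (B.4) imply
$$V_k\le D+2\rho D+\frac{2\ell}{\pi^2\rho}D+\frac{H-D}{\pi\rho}+2H.$$
Choose $\rho=\frac32+\sqrt\ell/\pi$. Then $2\ell/(\pi^2\rho)\le2\sqrt\ell/\pi$ and $1/(\pi\rho)\le1/4$. As $H\ge D$, this proves (B.5).

**Step 4: Closing the estimates.** For vectors $v,y$, the Hermitian matrix $vy^*+yv^*$ has at most two nonzero eigenvalues. These two have sum $2\operatorname{Re}v^*y$ and product $|v^*y|^2-\|v\|^2\|y\|^2\le0$. Hence
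$$\tfrac12\|vy^*+yv^*\|_1=\big(\|v\|^2\|y\|^2-(\operatorname{Im}v^*y)^2\big)^{1/2}\ge\|v\|\|y\|-|\operatorname{Im}v^*y|.$$
By (B.2) and (B.5), for every $k$,
$$\sum_jq_{kj}\|x_k\|\|y_{kj}\|\le U_k+V_k\le\frac{13}4H+\Big(\frac{15}4+\frac4\pi\sqrt\ell\Big)D.$$
The definition of $r_i$ and the second inequality in (5) now give
$$H\le D+\Lambda Q+|\sigma|M+F+S\Big[\frac{13}4H+\Big(\frac{15}4+\frac4\pi\sqrt\ell\Big)D\Big].$$
Using $D\le\mu Q$ and $\frac{15}4S\le\frac34$, we obtain
$$\Big(1-\frac{13}4S\Big)H\le\Big[\Lambda+\mu\Big(\frac74+\frac4\pi\sqrt\ell\,S\Big)\Big]Q+|\sigma|M+F.$$
Multiply (B.3) by $1-\frac{13}4S>0$ and insert this bound. Since $\frac{13}4+\frac74\mu\le5\mu$,
$$(1-\vartheta)Q\le\Big(1-\frac{13}4S\Big)(\sigma M+F)+S(|\sigma|M+F)\le\sigma_+M+F.$$
For $\sigma<0$, the last inequality uses $\frac{17}4S<1$.

Finally, $Q\ge\gamma M$, and division by $\|x\|_P$ gives (7). Taking $x$ to be an eigenvector gives the eigenvalue bound. ∎

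## Appendix C. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** If the graph is structurally balanced and ungrounded, then $x_i=\tau_iv$ lies in the kernel of $L_B$ for every $v$. So the condition is necessary.

Now assume that the condition holds. If $x\ne0$ and $D(x)=0$, then $x_i=s_{ij}x_j$ on every edge. By connectivity, every $x_i$ equals $\pm x_1\ne0$, and the graph is structurally balanced. Some $G_i$ is then positive definite, so $\Gamma(x)>0$. Hence $\gamma_0>0$.

Use the splitting with $q_{ij}=p_iw_{ij}$ and
$$E_{ij}=|A_{ij}|/w_{ij}-I\quad(i\in\mathcal V_2),\qquad E_{ij}=0\quad(i\in\mathcal V_1).$$
Its total anisotropy is the number $S$ of Assumption 1. We have $C_{ij}=0$ for $i\in\mathcal V_2$, and $\|C_{ij}\|=q_{ij}\epsilon_{ij}$ for $i\in\mathcal V_1$. By the Cauchy–Schwarz inequality and part 1 of the assumption,
$$\sum_{i,j}\|x_i\|\|C_{ij}y_{ij}\|\le\Big(\sum_{i\in\mathcal V_1}p_i\|x_i\|^2\sum_jw_{ij}\epsilon_{ij}^2\Big)^{1/2}(2D)^{1/2}\le2\beta\sqrt{\Gamma D}\le\beta(D+\Gamma).$$
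Together with (2) and $\beta<1$, this gives
$$Q\ge(1-\beta)(D+\Gamma),\qquad\sum_i\|x_i\|\|(Kx)_i\|\le(\chi+1)(D+\Gamma).$$
So $\gamma\ge(1-\beta)\gamma_0$, and (5) holds with $\mu=1/(1-\beta)$ and $\Lambda=(\chi+1)/(1-\beta)$. For these values $1-\vartheta=(1-\Theta)/(1-\beta)>0$. Theorem 1 completes the proof. ∎

**Corollary 1.** Each block $\widetilde G_i$ in (8) has anisotropy at most $1/8$. It is therefore zero or definite, and $\chi<1.01$. On each component take $\mathcal V_1=\emptyset$ and $\beta=0$. Then $S\le\frac18N^{-1/4}$ and $\ell\le N$, so
$$\Theta\le\frac{7.01}8+\frac1{16\pi}<1.$$
Theorem 2 applies to every diagonal block. A component that is not a source has some $\widetilde G_i\ne0$, so its block is positive stable. On a source component $\widetilde G_i=G_i$, and Theorem 2 gives the stated condition. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 2

The construction combines two known ideas. A product of positive definite matrices can be a rotation; see Ballantine [10], and Abdelgalil and Georgiou [11], who note that more factors allow better conditioning. Also, a long negative feedback cycle tolerates little loop gain, as in the secant criterion [12]. We realize such a product by a fast bidirectional chain and attach the chain to a negative cycle.

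It suffices to treat $d=2$. For larger $d$, pad the matrices $W_t$ below with an identity block, which does not change their anisotropy. Put
$$n=\ell-1,\qquad\alpha=\pi/\sqrt\ell<\pi/2,\qquad\phi=(\pi-\alpha)/n.$$

**Step 1: A product with eigenvalues $e^{\pm\mathrm i\alpha}$.** Let $m=2k$, $\psi=\pi/m$ and $\psi'=(\pi-\alpha)/m$. Define $r>0$ by $\cosh r=\cos\psi'/\cos\psi$. Let $O$ be the rotation by $\psi$, and put
$$W_0=\operatorname{diag}(e^r,e^{-r}),\qquad W_t=O^{-t}W_0O^t\succ0.$$
Then
$$\Pi:=W_m\cdots W_1=O^{-m}(W_0O)^m=-(W_0O)^m.$$
The matrix $W_0O$ has determinant $1$ and trace $2\cos\psi'$, so its eigenvalues are $e^{\pm\mathrm i\psi'}$. Hence $\Pi$ has eigenvalues $e^{\pm\mathrm i\alpha}$.

Each $W_t^{\pm1}$ has anisotropy $\tanh r$, and
$$\tanh^2r=\frac{\sin(\psi+\psi')\sin(\psi-\psi')}{\cos^2\psi'}\le\frac{2\pi\alpha}{m^2\cos^2\psi}.$$
This is the bound (9).

**Step 2: A scalar equation.** We find $a,c>0$ and $s_0$ with $\operatorname{Re}s_0>0$ such that
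$$(1+s_0/a)^n\,(1+s_0e^{\mathrm i\alpha}/c)=-1.\tag{D.1}$$
For $0\le\nu<\pi/2-\phi$, put
$$s_0=e^{\mathrm i(\pi/2-\nu)},\qquad a=\frac{\cos(\nu+\phi)}{\sin\phi},\qquad c=\frac{\cos\nu}{\sin\alpha}.$$
Comparing real and imaginary parts shows that
$$1+\frac{s_0}a=\frac{\cos\nu}{\cos(\nu+\phi)}e^{\mathrm i\phi},\qquad1+\frac{s_0e^{\mathrm i\alpha}}c=\frac{\cos(\alpha-\nu)}{\cos\nu}e^{\mathrm i\alpha}.$$
Since $n\phi+\alpha=\pi$, the left side of (D.1) equals $-J(\nu)$ for a positive continuous function $J$. It satisfies $J(0)=\cos\alpha/\cos^n\phi$, and $J(\nu)\to\infty$ as $\nu\to\pi/2-\phi$.

Now $\sqrt n\,\phi=\alpha(\sqrt\ell-1)/\sqrt{\ell-1}<\alpha$. The function $-t^{-2}\log\cos t$ increases on $(0,\pi/2)$, because its Taylor coefficients are nonnegative. Hence $-n\log\cos\phi<-\log\cos\alpha$, that is, $J(0)<1$. So $J(\nu)=1$ for some $\nu\in(0,\pi/2-\phi)$. For this $\nu$, (D.1) holds and $\operatorname{Re}s_0=\sin\nu>0$.

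**Step 3: The network.** For $h>0$, consider agents $x_1,\dots,x_n,z_0,\dots,z_{k+1}$ with
$$\begin{aligned}
\dot x_1&=a(-z_0-x_1),\\
\dot x_i&=a(x_{i-1}-x_i),&&2\le i\le n,\\
\dot z_0&=h^{-1}(x_n-z_0)+h^{-2}(z_1-z_0),\\
\dot z_t&=h^{-2}W_{2t-1}(z_{t-1}-z_t)+h^{-2}W_{2t}^{-1}(z_{t+1}-z_t),&&1\le t\le k,\\
\dot z_{k+1}&=ch^{-1}(z_k-z_{k+1}).
\end{aligned}$$
This is an ungrounded, strongly connected network of the form (3) on $\ell+k+1$ vertices. It has one simple cycle of length $\ell$, and all other simple cycles have length two. Only $z_1,\dots,z_k$ receive anisotropic weights.

Introduce $u_t=(z_{t-1}-z_t)/h$ for $1\le t\le k+1$, so that $z_t=z_0-h(u_1+\dots+u_t)$. Solutions proportional to $e^{st}$ correspond to solutions of
$$(s+a)x_1=-az_0,\qquad(s+a)x_i=ax_{i-1},\qquad hsz_0=x_n-z_0-u_1,$$
$$hsz_t=W_{2t-1}u_t-W_{2t}^{-1}u_{t+1},\qquad sz_{k+1}=cu_{k+1}.$$
This is a square linear system in $(x,z_0,u)$, and its determinant $\Delta(s,h)$ is a polynomial in $s$ and $h$.

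At $h=0$ the last three groups of equations reduce to $sz_0=c\,\Pi(x_n-z_0)$. Thus, for $s\ne-a$,
$$\Delta(s,0)=0\iff\det\big[(1+s/a)^n(I+s\Pi^{-1}/c)+I\big]=0.$$
It follows that $\Delta(0,0)\ne0$, while $\Delta(s_0,0)=0$ by Step 1 and (D.1). By Hurwitz's theorem, $\Delta(\cdot,h)$ has a zero with positive real part for all small $h>0$. Fix such an $h$. The Laplacian then has an eigenvalue with negative real part.

Finally, add a root with no incoming edge and one outgoing edge, of weight $\eta I$, to $x_1$. By continuity, for small $\eta>0$ the diagonal block of the old vertices still has an eigenvalue with negative real part. This block does not depend on the grounding of the root, and $L_B$ is block triangular. This proves Theorem 3. ∎

**Corollary 2.** The lower bound is Corollary 1. For the upper bound, take $\ell=\lceil N/5\rceil\ge5$ and $k=N-\ell-2$. For $N\ge25$ we have $k\ge0.68N\ge17$, and so $\cos(\pi/(2k))>0.99$. The quantity (9) is then at most
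$$\frac{\pi\,5^{1/4}}{\sqrt2\cdot0.68\cdot0.99}\,N^{-5/4}<5N^{-5/4}.\qquad∎$$

## Appendix E. Proof of Theorem 4

As observed in [1], the state with all $x_i=\boldsymbol\theta$ is an equilibrium. Indeed, the right side of (3) there equals $-2B_i\boldsymbol\theta+\delta B_i(2/\delta)\boldsymbol\theta=0$. The error therefore obeys $\dot e=-L_Be$, and non-trivial consensus is equivalent to positive stability of $L_B$.

The grounded vertices are exactly those of $\mathcal U$. Each $G_i$ is a positive multiple of a sum of matrices $|A_{ij}|$, so its anisotropy is at most $\frac18N^{-5/4}$. If every vertex is reachable from $\mathcal U$, Corollary 1 gives positive stability.

Otherwise, some source component is disjoint from $\mathcal U$. It is ungrounded and has only positive edges, so $L_B$ is singular. ∎

## Appendix F. Proof of Proposition 1

Apply Theorem 2 with $\mathcal V_1=\emptyset$ and $\beta=0$. Here $\chi=1$, $\ell=2$ and $S=3\epsilon\le0.12$. Then $\Theta<0.87$, so $L_B$ is positive stable for every $\delta>0$.

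Suppose that matrices $\mathbf P$ as in the statement exist along a sequence $\delta\to0$. Normalize them to have trace one and pass to a convergent subsequence. The limit is a nonzero block-diagonal $\mathbf P\succeq0$ with $\operatorname{sym}(\mathbf PL)\succeq0$.

For $x=\mathbf 1\otimes v$ we have $Lx=0$. Hence $x^\top\operatorname{sym}(\mathbf PL)x=0$, and so $L^\top\mathbf Px=0$. This means $\sum_iP_iL_{ij}=0$ for every $j$, which gives
$$P_1W=P_2,\qquad P_2W'=P_3,\qquad P_3W=P_4.$$
All $P_i$ are symmetric, so $P_2$ commutes with both $W$ and $W'$. Therefore $P_2=cI$ for a scalar $c$. Then $P_4=cW'W$ must be symmetric, which forces $c=0$ because $W$ and $W'$ do not commute. Thus $\mathbf P=0$, a contradiction. ∎
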